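\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,txfonts,microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cC}{\mathcal C}
\newcommand{\Es}{E_{\rm sep}}
\newcommand{\Ec}{E_{\rm coll}}
\newtheoremstyle{qit}{\topsep}{\topsep}{\normalfont}{\parindent}
  {\itshape}{.---}{0pt}{}
\theoremstyle{qit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\setcounter{secnumdepth}{-1}
\title{Two Qubits Suffice for Superadditive Entanglement Distillation\\ with Limited Forward Classical Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that joint processing of copies can raise the Bell-pair yield of a degradable two-qubit state under a forward communication budget, although separate processing reaches the same maximum at the same minimum cost. The earlier example has five levels per party, and two is the least possible. Our states lie near the boundary of degradability, where Bob and the reference are interchangeable, and include amplitude-damped entangled pairs. As a generic point of this boundary is approached, the gain covers every budget below the saturation cost except for a vanishing fraction at each end. We also prove that every degradable two-qubit state of rank two and positive yield, outside two explicit families, gains from a suitable two-qubit helper of zero yield at each sufficiently small communication price. Both results rest on one property of the exact one-copy optimizer: the memory that Alice retains creates an exponentially small third eigenvalue in the state she transfers. The gains are strict, but we do not estimate their size or the number of copies required.
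\end{abstract}
\maketitle

How large must a degradable state be before it pays to process its copies together? With free forward communication it never pays~\cite{DW,LDS}. Wilde asked whether this additivity can fail once the bits have a price~\cite{Wilde}, and Polloreno showed that it can~\cite{Polloreno}. His state on $\mathbb C^5\otimes\mathbb C^5$ is a flagged sum of a three-label data state and a helper, with a gain certified at particular intermediate budgets. We will show that the flag, the helper and the third label are all unnecessary. One qubit per party is enough, and the gain can occupy almost the whole range of budgets.

As in Ref.~\cite{Polloreno}, $\Es(c)$ and $\Ec(c)$ are the yields per copy at forward budget $c$ and zero net qubit rate, when Alice's preprocessing acts on single copies or on blocks. Any entangled two-qubit state of rank at most two has a three-qubit purification $\psi_{ABR}$. The support $\cC$ of its $BR$ marginal is a plane, which always contains a product vector. In suitable local bases $\cC$ is therefore spanned by
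\begin{equation}
 \ket{\bar0}=\ket{00},\qquad \ket{\bar1}=b\ket{10}+r\ket{01}+w\ket{11},
 \label{eq:normal}
\end{equation}
where $b,r,w\ge0$ and $b^2+r^2+w^2=1$. Up to a unitary on $A$, the remaining parameters form the marginal on $\cC$,
\[
 \tau=\begin{pmatrix}1-q&\zeta\\ \bar\zeta&q\end{pmatrix}>0 .
\]
Exchanging $B$ and $R$ exchanges $b$ and $r$. The state is degradable for $b\ge r$ and antidegradable for $b\le r$ (Ref.~\cite{WPG} and End Matter). We call it \emph{regular} if
\[
 b\ge r>0,\qquad \tau>0,\qquad (w,\zeta)\ne(0,0).
\]
Among the entangled states with $b>r$, only two families fail this test. They are pure states sent through a dephasing channel ($r=0$) and pure states amplitude damped in their Schmidt basis ($w=\zeta=0$). Our main result is the following.

\begin{theorem}\label{thm:main}
Every regular state with $b>r$ has $\Es(0)=\Ec(0)=0$, and both yields first attain their maximum $J=I(A\rangle B)>0$ at $c_0=I(A:R)$. Fix a regular state with $b=r$ and a number $0<a<1/2$. Every state with $b>r$ whose parameters $(b,r,w,\tau)$ are sufficiently close to those of the fixed state satisfies
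\[
 \Ec(c)>\Es(c)\qquad\text{for all } ac_0\le c\le(1-a)c_0 .
\]
\end{theorem}

We postpone the proof until we have described the one-copy optimizer. For an example, take $\cos\vartheta\ket{0,+}+\sin\vartheta\ket{1,-}$ with $0<\vartheta<\pi/4$, and amplitude damp Bob's qubit with transmissivity slightly above $1/2$. Choi states ($\tau=I/2$) near $b=r=w$ also qualify, as does an open set of rank-two states. The dimension is optimal, since a state with a one-dimensional share is a product state and yields nothing.

The mechanism has two steps. To save bits, Alice keeps a faint quantum memory of each copy. This leaves the state she transfers with a third eigenvalue of size about $e^{-k/t}$, where $t$ is essentially the price. On a long block, so small an eigenvalue still moves a large-deviation exponent by order $t\ln(1/t)$ in favor of the environment. Bob's advantage is only of order $b^2-r^2$, which will be comparable to $t$, so the logarithm decides.

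\paragraph{The best memory creates a third eigenvalue.}
We use natural logarithms throughout. An instrument on $A$ has a public outcome $X$, an output $D$ that is transferred to Bob, and a memory $P$ that Alice keeps. Outcome $x$ has probability $p_x$ and leaves a pure state $\Psi_x$ on $DPBR$, which we call a branch. The yield and cost are
\begin{align}
 E&=-S(D|BX)=\textstyle\sum_xp_x[S(B)-S(DB)]_x,\notag\\
 c&=I(DX:R|B)=S(R|B)_\psi+\textstyle\sum_xp_xS(R|P)_x .
 \label{eq:rates}
\end{align}
The static capacity theorem~\cite{HW}, in the form of Eqs.~(2.18)--(2.20) and Theorem~3.1 of Ref.~\cite{Wilde}, identifies the two curves. $\Es(c)$ is the largest yield of a one-copy instrument costing at most $c$. $\Ec$ bounds the closure of the corresponding per-copy region for instruments on blocks. Time sharing makes $\Es$ concave. One-copy optima are attained with $D=\mathbb C^2$, $P=\mathbb C^4$ and six outcomes (End Matter), and we use these dimensions from now on.

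At price $\mu\ge0$ let $\mathcal S_\mu$ be the largest one-copy score $E-\mu c$. Put $\kappa=1+\mu$ and $t=\mu/\kappa$. Alice can replace any branch by another vector with the same marginal on $\cC$. Since $S(PR)=S(DB)$, each branch of a score maximizer minimizes
\begin{equation}
 G_t=S(DB)-tS(P)\quad\text{at fixed marginal on }\cC .
 \label{eq:G}
\end{equation}
Purity of a branch also gives
\begin{align}
 -2S(D|B)&=I(D:B)-I(D:R)-I(D:P|R),\label{eq:id1}\\
 2S(P|R)&=I(P:B)-I(P:R)+I(D:P|R).\label{eq:id2}
\end{align}
In particular, degradability implies $S(DB)=S(PR)\ge S(R)$.

We need three algebraic facts, which are verified in the End Matter. Let $\tau_B,\tau_R$ be the marginals of $\tau$ and suppose $b\ge r>0$.

(i) The linear maps $\tau\mapsto\tau_B$ and $\tau\mapsto\tau_R$ are invertible. With $\epsilon=b^2-r^2$,
\begin{equation}
 \det\tau_B-\det\tau_R=\epsilon\det\tau,\qquad \det\tau_R\ge r^2\det\tau .
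 \label{eq:dets}
\end{equation}

(ii) The operators on $R$ that preserve $\cC$ form $\spn\{I,L\}$, where $L=(b\ket0+w\ket1)\bra1$. The operator $L$ is not scalar on $\cC$.

(iii) For a regular state,
\begin{equation}
 \Tr\big(\tau_RL^\dagger[\tau_R,L]\big)>0,\qquad [\tau_R,L]\notin\spn\{I,L\}.
 \label{eq:comm}
\end{equation}
Hence the eigenvalues of $\tau_R$ are positive and distinct.

Write $\lambda_0\ge\lambda_1\ge\cdots$ for the spectrum of a branch on $P$, and $\nu_0\ge\nu_1\ge\cdots$ for its spectrum on $DB$. If Alice keeps nothing, then $\lambda_1=\nu_2=0$. Our next theorem shows that an optimal branch behaves differently.

\begin{theorem}\label{thm:rank}
Let $\Psi_n$ be minimizers in Eq.~\eqref{eq:G} for positive $t_n\to0$ and parameters $(b_n,r_n,w_n)$ with $b_n\ge r_n$. Suppose that the parameters converge and that $\Psi_n\to\psi_{DBR}\otimes\ket0_P$ with $\psi$ regular. There are constants $k_1,k_2>0$ such that, along a subsequence,
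\[
 \lambda_1\le e^{-k_1/t_n},\qquad \nu_2\ge e^{-k_2/t_n}.
\]
\end{theorem}

\begin{proof}
We suppress the index $n$ and pass to subsequences freely. Constants do not depend on $n$.

\emph{The memory is not empty.} Let $\tau_n$ be the marginal of $\Psi$ on $\cC$. For small $\delta>0$ the equation $\tau'+\delta L\tau'L^\dagger=\tau_n$ on $\cC$ has a positive solution $\tau'=\tau_n+O(\delta)$. Let $\chi\in D\otimes\cC$ purify $\tau'$ and try the branch
\[
 \chi\otimes\ket0_P+\sqrt\delta\,L\chi\otimes\ket1_P .
\]
Because $L$ acts on $R$, its $DB$ marginal has rank two, and so $S(DB)=S(R)+O(\delta)$. Because $L$ is not scalar on $\cC$, its $P$ marginal has second eigenvalue of order $\delta$. Thus the trial value is at most $S(R)+O(\delta)-kt\delta\ln(1/\delta)$ with $k>0$. For $\delta=e^{-k'/t}$ and a large constant $k'$, this is at most $S(R)-\delta$. The minimizer obeys $S(DB)\ge S(R)$ and therefore has $tS(P)\ge\delta$. Since $S(P)=O(\sqrt{\lambda_1})$, the numbers $g_n=t\ln(1/\lambda_1)$ are bounded. Let $g$ be their limit.

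\emph{Stationarity.} For a marginal $\sigma_F$, let $K_F$ equal $-\ln\sigma_F$ on its support and zero elsewhere. The function $-y^2\ln y^2$ of a Schmidt coefficient is continuously differentiable. Hence $S(F)$ is a $C^1$ function of the unit vector $\Psi$, with differential $2\operatorname{Re}\langle d\Psi|K_F|\Psi\rangle$, and $K_F\Psi$ is continuous in $\Psi$.

Put $\Gamma=\Pi_\cC(K_{DB}-tK_P)\Psi$, where $\Pi_\cC$ projects onto $\cC$. Regard $\Gamma$ and $\Psi$ as $8\times2$ matrices across $DP|\cC$. Stationarity under unitaries on $DP$ gives $\Gamma\Psi^\dagger=\Psi\Gamma^\dagger$. As $\Psi$ has full column rank, $\Gamma$ results from applying some operator $\Lambda$ to the $\cC$ factor of $\Psi$. In the Schmidt decomposition $\Psi=\sum_j\sqrt{\lambda_j}\,\xi_j\otimes e_j$ across $D\cC|P$, this reads
\begin{equation}
 (\Pi_\cC K_{DB}-\Lambda)\xi_j=t\ln(1/\lambda_j)\,\xi_j\qquad(\lambda_j>0).
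 \label{eq:stationary}
\end{equation}
Mark operators of the limit state by $\psi$. We have $\xi_0\to\psi$ and $K_{DB}\xi_0\to K^\psi_{DB}\psi=K_R^\psi\psi$. The case $j=0$ and the full Schmidt rank of $\psi$ across $D|\cC$ then give $\Lambda\to\Pi_\cC K^\psi_R\Pi_\cC$.

\emph{The direction of the memory.} Let $Q$ project onto the two leading eigenvectors on $DB$, so that $QK_{DB}\to K^\psi_{DB}$. The case $j=1$ bounds $\langle\xi_1|K_{DB}|\xi_1\rangle$. Since $\xi_1$ is supported where $\sigma_{DB}$ is, and $\nu_2\to0$, it follows that $(I-Q)\xi_1\to0$. The limit $\xi$ of $\xi_1$ is thus obtained from $\psi$ by an operator on $R$. It lies in $D\otimes\cC$ and is orthogonal to $\psi$, so fact~(ii) gives $\xi\propto(L-\langle L\rangle_\psi)\psi$.

The Hermitian operator $H=K^\psi_{DB}-K^\psi_R$ annihilates $\psi$. On a qubit, $K_R^\psi=k_0I-k\tau_R$ with $k>0$, where $\tau$ now refers to $\psi$. Therefore
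\[
 HL\psi=[L,K^\psi_R]\psi=k[\tau_R,L]\psi .
\]
Dropping the positive operator $(I-Q)K_{DB}$ from Eq.~\eqref{eq:stationary} gives $g\ge\langle\xi|H|\xi\rangle$, which is positive by Eq.~\eqref{eq:comm}. This proves the bound on $\lambda_1$.

\emph{The rank must grow.} Suppose that $\nu_2\le\lambda_1^2$ infinitely often. Along these indices,
\[
 \|(I-Q)K_{DB}\xi_1\|^2\le\lambda_1^{-1}\sum_{j\ge2}\nu_j\ln^2\nu_j\to0 ,
\]
and Eq.~\eqref{eq:stationary} becomes $\Pi_\cC H\xi=g\xi$. Hence the compression of $[\tau_R,L]$ to $\cC$ is a combination of those of $I$ and $L$. Compression is the adjoint of $\tau\mapsto\tau_R$, so it is injective by fact~(i). This contradicts Eq.~\eqref{eq:comm}. Eventually, then, $\nu_2>\lambda_1^2=e^{-2g_n/t}$.
\end{proof}

That a nonorthogonal memory can help on a single two-qubit copy was shown by example in Theorem~8.6 of Ref.~\cite{Wilde}. The new information in Theorem~\ref{thm:rank} is the rank of the transferred state and the scale of its extra eigenvalue.

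\paragraph{A weak measurement on a long block improves the optimum.}
How can Alice use an eigenvalue this small? Let $\Psi$ be pure on $F\otimes F'$, where $F$ contains $D$. Let $\nu_i>0$ be its squared Schmidt coefficients and $s_i$ its Schmidt vectors on $F$. For any operator $T$ on $D$, put $T_{ji}=\langle s_j|T|s_i\rangle$ and
\[
 N_{F'}(T)=\sum_{i,j}|T_{ji}|^2\,\ell(\nu_i,\nu_j),\qquad
 \ell(y,z)=yz\,\frac{\ln y-\ln z}{y-z},
\]
with $\ell(y,y)=y$. This is the squared Bogoliubov--Kubo--Mori norm of the signal $\Tr_F(T\ket\Psi\!\bra\Psi)$. If $T$ is Hermitian and Alice measures $\{(I\pm\theta T)/2\}$ with outcome $Z$, the second-order expansion of the entropy gives
\begin{equation}
 I(Z:F')=\tfrac12\theta^2\big[N_{F'}(T)-\langle T\rangle^2\big]+O(\theta^3).
 \label{eq:weak}
\end{equation}
Symmetry of $\ell$ implies $N_{F'}(T_1+iT_2)=N_{F'}(T_1)+N_{F'}(T_2)$ for Hermitian $T_1,T_2$. We will also use
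\begin{equation}
 \min(y,z)\le\ell(y,z)\le\min(y,z)\,\big(1+|\ln(y/z)|\big).
 \label{eq:ell}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements at $c=0$ and $c=c_0$ are proved in the End Matter. Suppose that the remaining claim fails. There are then states converging to the fixed one, with $\epsilon_n>0$, and budgets $c_n$ in the stated range at which $\Ec=\Es$. Choose a one-copy instrument attaining $\Es(c_n)$. By concavity it maximizes the score at some price $\mu_n\ge0$.

Lemma~\ref{lem:branch} shows that, along a subsequence, $t_n/\epsilon_n$ has a finite positive limit. It also supplies an outcome $x$ of positive probability whose branch $\Psi$ converges to $\psi'\otimes\ket0$, with $\psi'$ regular and symmetric in $B,R$. Theorem~\ref{thm:rank} applies to this branch. Let $s_j$ be its eigenvectors on $DB$, which we may assume to converge.

\emph{Choice of the observable.} We choose a fixed $T$ on $D$ such that, in the limit $n\to\infty$,
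\begin{equation}
 \sum_{i,j\le1}\nu_i|T_{ji}|^2\ln\frac{\nu_j}{\nu_i}>0,\qquad
 \sum_{i\le1}\nu_i|T_{2i}|^2>0 .
 \label{eq:T}
\end{equation}
The block $(T_{ji})_{i,j\le1}$ is equivalent to the signal that $T$ sends to $R$ in $\psi'$. By fact~(i) and full Schmidt rank, this block can be prescribed at will. Taking $T_{01}$ as its only nonzero entry satisfies the first inequality, because $\nu_0>\nu_1>0$ in the limit. That inequality thus holds on a nonempty open set. The second fails only on a proper subspace, since the vectors $Ts_0,Ts_1$ span $D\otimes B$ as $T$ varies. Some $T$ satisfies both.

\emph{The two exponents.} Apply $T^{\otimes m}$ to $\Psi^{\otimes m}$ at fixed $n$. For $F=DB$ or $DPR$, let $Q_F$ project onto the two leading eigenvectors on $F$, and put $v_F=\|Q_FTQ_F\Psi\|^2$. The cut $DPR|B$ has Schmidt rank two. Its sum $\sum_{i,j}\nu_i|T_{ji}|^2$ is therefore $v_{DPR}$, and the upper bound in Eq.~\eqref{eq:ell} gives
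\begin{equation}
 N_{B^m}(T^{\otimes m})\le O(m)\,v_{DPR}^m .
 \label{eq:bob}
\end{equation}

For positive weights $f,f'$ on a finite set, Chernoff's theorem~\cite{Chernoff} states that the $m$th root of $\sum\min(f^{\otimes m},f'^{\otimes m})$ tends to $\min_{0\le u\le1}\sum f^{1-u}f'^u$. The weights need not be normalized. Indeed, up to polynomial factors a type $\pi$ contributes $\exp[-m\max\{D(\pi\|f),D(\pi\|f')\}]$, and the minimax theorem gives the stated exponent. On the cut $DB|PR$ we take $f=\nu_i|T_{ji}|^2$ and $f'=\nu_j|T_{ji}|^2$, in the manner of Nussbaum and Szko\l a~\cite{NS}, omitting pairs where either vanishes. The lower bound in Eq.~\eqref{eq:ell} gives
\begin{align}
 \liminf_{m\to\infty}N_{P^mR^m}(T^{\otimes m})^{1/m}&\ge\min_{0\le u\le1}\varphi(u),\label{eq:eve}\\
 \varphi(u)&=\sum_{\nu_i,\nu_j>0}\nu_i^{1-u}\nu_j^u|T_{ji}|^2 .\notag
\end{align}

\emph{The logarithm decides.} Use $e^y\ge1+y$ on the four terms with $i,j\le1$, and keep the two terms with $j=2$, $i\le1$. Equation~\eqref{eq:T} and Theorem~\ref{thm:rank} give a constant $k>0$ such that, for large $n$,
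\[
 \varphi(u)\ge v_{DB}+ku+ke^{-k_2u/t}\qquad(0\le u\le1).
\]
For $u\ge t\ln(1/t)/(2k_2)$ the middle term is at least a constant times $t\ln(1/t)$. For smaller $u$ the last term is at least $k\sqrt t$. Hence $\min\varphi\ge v_{DB}+k't\ln(1/t)$ with $k'>0$.

It remains to compare $v_{DB}$ with $v_{DPR}$. Both are smooth functions of $\Psi$ near its limit, where the second eigenvalue is positive and the third is zero. They agree on vectors that are symmetric in $B,R$ and pure on $P$. Our branch is within $O(\epsilon+\sqrt{\lambda_1})$ of such a vector, and $\sqrt{\lambda_1}=o(\epsilon)$ by Theorem~\ref{thm:rank}. Since $\epsilon=O(t)$,
\begin{equation}
 \min_u\varphi(u)-v_{DPR}\ge k't\ln(1/t)-O(t)>0
 \label{eq:win}
\end{equation}
for large $n$.

\emph{The protocol.} Fix such an $n$. By Eqs.~\eqref{eq:bob}--\eqref{eq:win}, some $m$ has $N_{P^mR^m}(T^{\otimes m})>N_{B^m}(T^{\otimes m})$. The same inequality holds for the Hermitian real or imaginary part $T'$ of $T^{\otimes m}$. Equation~\eqref{eq:weak} then gives $I(Z:P^mR^m)>I(Z:B^m)$ for the measurement $\{(I\pm\theta T')/2\}$ at small $\theta>0$.

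Alice applies her optimal instrument to $m$ copies. If every outcome is $x$, she also performs this measurement on $D^m$, with square-root Kraus operators, and announces $Z$. By Eq.~\eqref{eq:rates} the block yield rises by
\[
 p_x^m\big[I(Z:P^mR^m)-I(Z:B^m)\big]>0 ,
\]
while the block cost falls by $p_x^mI(Z:R^m|P^m)\ge0$. Thus $\Ec(c_n)>\Es(c_n)$, a contradiction.
\end{proof}

\paragraph{Almost every degradable two-qubit state can be helped.}
Far from $b=r$, a second state can exploit the third eigenvalue. For $0<\eta\le1/2$, let $M$ be the weakly entangled pair with purification
\[
 \sqrt{1-p}\,\ket{000}+\sqrt p\,\ket1\big(\sqrt\eta\ket{10}+\sqrt{1-\eta}\ket{01}\big).
\]
It is antidegradable, so Eq.~\eqref{eq:id1} gives it zero yield and $\mathcal S_\mu(M)=0$. We borrow from Ref.~\cite{Polloreno} the idea of letting such a helper flip Alice's memory. The resulting term of order $p\ln(1/p)$ is a log-singularity in the sense of Siddhu~\cite{Siddhu}.

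\begin{theorem}\label{thm:helper}
Fix a regular state $\rho$ with $b>r$, and any $0<\eta\le1/2$. There is $\mu_0>0$ such that, for each $0<\mu<\mu_0$ and all sufficiently small $p>0$,
\[
 \mathcal S_\mu(\rho\otimes M)>\mathcal S_\mu(\rho)+\mathcal S_\mu(M).
\]
\end{theorem}

\begin{proof}
Suppose that the conclusion fails at prices $\mu_n\to0$. Take score-maximizing instruments for $\rho$ and pass to a convergent subsequence. Their scores are at least $J-\mu_nc_0$, so the limit instrument has yield $J$. As shown in the End Matter, each of its branches is $\psi\otimes\ket0$ up to local unitaries. Theorem~\ref{thm:rank} provides branches $\Psi$ of positive probability $p_x$ with $\nu_2>0$.

Let $\Pi_{DB}$ and $\Pi_{PR}$ be the support projectors of $\Psi$. We may assume that $\Pi_{PR}$ converges to a projector $\Pi_\infty$. Its rank is at least three, while $\ket0\otimes R$ has dimension two. Since $\tau_R>0$, some unit vector $u\perp\ket0$ in $P$ has $\Tr[\Pi_\infty(\ket u\!\bra u\otimes\tau_R)]>0$. The support of $\Psi$ on $DP$ converges to $D\otimes\ket0$. We can therefore choose isometries $W$ from this support into its orthogonal complement in $DP$ that converge to $I_D\otimes\ket u\!\bra0$. Then $\Xi=W\Psi\to\psi\otimes u$. It follows that
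\[
 \alpha=\|\Pi_{PR}\Xi\|^2\quad\text{and}\quad\beta=\|(I-\Pi_{DB})\Xi\|^2
\]
tend to a positive number and to zero, respectively.

Alice scores $\mathcal S_\mu(\rho)$ by running her instrument and keeping the helper qubit in her memory. We modify this on outcome $x$ only. She maps $\ket y_{DP}\ket0\mapsto\ket y$ and $\ket y_{DP}\ket1\mapsto W\ket y$, which is an isometry because the two ranges are orthogonal. The branch becomes
\[
 \sqrt{1-p}\,\Psi\ket{00}+\sqrt p\,\Xi\big(\sqrt\eta\ket{10}+\sqrt{1-\eta}\ket{01}\big),
\]
where the last two qubits are $B_MR_M$.

Fix $n$ and let $p\to0$. Before the change her memory had entropy $S(P)_\Psi+p\ln(1/p)+O(p)$. By concavity it now has at least $(1-p)S(P)_\Psi$. Across $DBB_M|PRR_M$, the term of order $\sqrt p$ has no component inside both supports of $\Psi\ket{00}$. The old Schmidt coefficients therefore move by $O(p)$. The new ones equal, up to $O(p)$, those of the component outside both supports. That component has squared norm $p[\eta(1-\alpha)+(1-\eta)\beta]$. Hence
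\begin{multline*}
 S(DBB_M)=S(DB)_\Psi\\
 +[\eta(1-\alpha)+(1-\eta)\beta]\,p\ln(1/p)+O(p).
\end{multline*}
Before the change the bracket was $\eta$. The marginal on $BRB_MR_M$ is unchanged, so by Eq.~\eqref{eq:G} the score rises by at least
\[
 p_x\big\{\kappa[\eta\alpha-(1-\eta)\beta]-\mu\big\}\,p\ln(1/p)-O(p).
\]
The expression in braces is positive for large $n$. The conclusion thus holds at $\mu_n$ for all small $p$, a contradiction.
\end{proof}

These dimensions are optimal too. If one factor is a product state, Alice can prepare her share of it locally, Bob's share is independent of the registers in the yield, and omitting its reference can only lower the cost. The scores then add.

\paragraph{Discussion.}
Theorem~\ref{thm:main} lowers the local dimension in Ref.~\cite{Polloreno} from five to two and keeps the agreement at both endpoints. It also extends the gain to any prescribed interior range of budgets. Unlike that result, it does not show that two copies suffice, and our compactness arguments give no value for the blocklength or the gain. Two copies do suffice with four levels per party. For $\eta=1/2$ the flagged sum $\frac12\rho\oplus\frac12M$ is degradable, and the sector-reading argument of Ref.~\cite{Polloreno} converts a surplus $\Delta$ in Theorem~\ref{thm:helper} into a surplus $\Delta/2$ on two copies of the sum.

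Amplitude damping is known to raise the coherent information of other channels, including a qutrit channel~\cite{Siddhu}, the platypus channel~\cite{Generic} and qubit Pauli channels~\cite{LowNoise}. Those examples involve a channel that is not degradable. Here both states are degradable or antidegradable, and it is Alice's own economizing that creates the extra eigenvalue. Similarly, our block measurement reads a single coherence spread over all copies, as a repetition code does~\cite{DSS,LLS}. Comparing $I(Z:B^m)$ with $I(Z:P^mR^m)$ is a test of the regularized less-noisy order~\cite{Watanabe,HRF}, applied to the state that her preprocessing leaves behind.

We make no claim about the two excluded families, for which the last step in the proof of Theorem~\ref{thm:rank} fails. Nor do we decide whether two copies of a degradable two-qubit state can give a gain. Still, additivity of this trade-off cannot follow from degradability together with any bound on the dimension that allows entanglement.

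\begin{thebibliography}{99}
\bibitem{DW} I. Devetak and A. Winter, Proc. R. Soc. A \textbf{461}, 207 (2005).
\bibitem{LDS} F. Leditzky, N. Datta, and G. Smith, IEEE Trans. Inf. Theory \textbf{64}, 4689 (2018).
\bibitem{Wilde} M. M. Wilde, Static classical--quantum--entanglement trade-offs: an entropic converse and single-letter characterizations, arXiv:2609.23298 (2026).
\bibitem{Polloreno} A. M. Polloreno, Superadditivity of entanglement distillation with limited forward classical communication, arXiv:2611.40660 (2026).
\bibitem{WPG} M. M. Wolf and D. P\'erez-Garc\'ia, Phys. Rev. A \textbf{75}, 012303 (2007).
\bibitem{HW} M.-H. Hsieh and M. M. Wilde, IEEE Trans. Inf. Theory \textbf{56}, 4705 (2010).
\bibitem{Chernoff} H. Chernoff, Ann. Math. Stat. \textbf{23}, 493 (1952).
\bibitem{NS} M. Nussbaum and A. Szko\l a, Ann. Stat. \textbf{37}, 1040 (2009).
\bibitem{Siddhu} V. Siddhu, Entropic singularities give rise to quantum transmission, Nat. Commun. \textbf{12}, 5750 (2021).
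\bibitem{Generic} F. Leditzky, D. Leung, V. Siddhu, G. Smith, and J. A. Smolin, Phys. Rev. Lett. \textbf{130}, 200801 (2023).
\bibitem{LowNoise} Single-letter quantum capacity of low-noise channels, arXiv:2612.22841 (2026), Sec.~VIII.
\bibitem{DSS} D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, Phys. Rev. A \textbf{57}, 830 (1998).
\bibitem{LLS} F. Leditzky, D. Leung, and G. Smith, Phys. Rev. Lett. \textbf{121}, 160501 (2018).
\bibitem{Watanabe} S. Watanabe, Phys. Rev. A \textbf{85}, 012326 (2012).
\bibitem{HRF} C. Hirche, C. Rouz\'e, and D. Stilck Fran\c ca, Quantum \textbf{6}, 862 (2022).
\bibitem{Choi} M.-D. Choi, Linear Algebra Appl. \textbf{10}, 285 (1975).
\bibitem{FR} O. Fawzi and R. Renner, Commun. Math. Phys. \textbf{340}, 575 (2015).
\bibitem{Winter} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz, and A. Winter, Commun. Math. Phys. \textbf{246}, 359 (2004).
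\end{thebibliography}

\clearpage
\section*{End Matter}

\paragraph{Algebra of the normal form.}
Let $b\ge r>0$. Equation~\eqref{eq:normal} gives
\begin{align*}
 (\tau_B)_{11}&=(1-r^2)q,&(\tau_B)_{01}&=b\zeta+rwq,\\
 (\tau_R)_{11}&=(1-b^2)q,&(\tau_R)_{01}&=r\zeta+bwq .
\end{align*}
Both maps are invertible. Substitution shows that $\tau_B$ is carried to $\tau_R$ by the $B$ channel of the same family with parameters
\begin{equation}
 b'=r/b,\qquad r'=\sqrt{\epsilon/(1-r^2)},\qquad w'=wr'/b .
 \label{eq:degrade}
\end{equation}
This is the degrading map. For $r=0$ the same formulas still give one. Put $z=w\ket{\bar0}-br\ket{\bar1}$ and $\Theta=\bra z\tau\ket z\ge0$. Then
\[
 \det\tau_R=r^2\det\tau+q\Theta,\qquad\det\tau_B=b^2\det\tau+q\Theta,
\]
which proves fact~(i). Qubit entropy increases with the determinant, so $J=S(\tau_B)-S(\tau_R)>0$ when $b>r$ and $\tau>0$.

An operator on $R$ that preserves $\cC$ has $\ket0$ as an eigenvector, because $b>0$. After subtracting a scalar it has the form $(y\ket0+y'\ket1)\bra1$. The image of $\ket{\bar1}$ lies in $\cC$ exactly when $wy=by'$. Also $L\ket{\bar0}=0$ and $L\ket{\bar1}=br\ket{\bar0}+w\ket{\bar1}\ne0$. This proves fact~(ii).

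The vector $w\ket0-b\ket1$ has expectation $\Theta$ in $\tau_R$. Using $\tau_R^2=\tau_R-(\det\tau_R)I$, we find
\begin{align*}
 \Tr\big(\tau_RL^\dagger[\tau_R,L]\big)&=(1-r^2)\det\tau_R-(\tau_R)_{11}\Theta\\
 &=(1-r^2)r^2\det\tau+\epsilon q\Theta>0 .
\end{align*}
If $w>0$, then $L$ has distinct eigenvalues. In its eigenbasis $\spn\{I,L\}$ is diagonal, whereas $[\tau_R,L]$ is off-diagonal and, by the last display, nonzero. If $w=0$, the members of $\spn\{I,L\}$ have equal diagonal entries in the standard basis, whereas those of $[\tau_R,L]$ are $\mp br\bar\zeta\ne0$. This proves fact~(iii).

We need one more property, valid whenever $b,r>0$. The vector $y\ket{\bar0}+y'\ket{\bar1}$ is a product exactly when $y'(yw-y'br)=0$. The only product rays in $\cC$ are thus $\ket{\bar0}$ and $L\ket{\bar1}$, with $B$ factors $\ket0$ and $r\ket0+w\ket1$. Consequently,
\begin{equation}
 \parbox{.8\columnwidth}{\centering $\cC$ contains no two product vectors\\ with orthogonal $B$ factors.}
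 \label{eq:noproduct}
\end{equation}

\paragraph{Attainment of the one-copy optimum.}
Regard vectors as matrices across the cut separating $\cC$. Any ensemble of branches whose marginals obey $\sum_xp_x\tau_x=\tau$ is produced by the instrument $V_x=\sqrt{p_x}\,\Psi_x\psi^{-1}$.

In a branch, decompose $\sigma_{P\cC}$ into extreme points of the set of states with marginal $\tau_x$, and announce the component. This fixes $S(B)$. By concavity it cannot raise the average of $S(PR)$ or of $S(R|P)$, so neither rate in Eq.~\eqref{eq:rates} worsens. A state of rank $k$ admits $k^2$ independent Hermitian perturbations on its support, and the marginal imposes four constraints. Extreme points therefore have rank at most two~\cite{Choi}. A qubit $D$ purifies them, after which $P$ has Schmidt rank at most four. Carath\'eodory's theorem, applied to $\tau_x$ and the two rates, leaves six outcomes. The remaining set of instruments is compact.

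\paragraph{Yields at $c=0$ and $c=c_0$ in Theorem~\ref{thm:main}.}
Both endpoints follow from one estimate.

\begin{lemma}[Rigidity]\label{lem:rigid}
Fix parameters with $b,r>0$. There is a continuous, concave, nondecreasing function $\Omega$ with $\Omega(0)=0$ such that, for every finite-dimensional $W$ and every state on $W\otimes\cC$,
\[
 I(W:BR)\le\Omega\big(I(W:BR)-I(W:B)\big).
\]
\end{lemma}

\begin{proof}
A traceless Hermitian operator on $\cC$ is proportional to a difference of orthogonal pure states. If $\Tr_R$ preserved its trace norm, their $B$ marginals would be orthogonal and hence pure, contrary to~\eqref{eq:noproduct}. By compactness, $\Tr_R$ contracts these operators by a factor $k<1$.

Let $\omega$ have $I(W:R|B)=y$. The Fawzi--Renner theorem~\cite{FR} gives a channel from $B$ to $BR$ that recovers $\omega$ from $\omega_{WB}$ within trace norm $2\sqrt y$. Precede it by $\Tr_R$ and follow it by a channel into $\cC$ that fixes states on $\cC$. The resulting channel $\Phi$ on $\cC$ obeys $\|\omega-\Phi^j\omega\|_1\le2j\sqrt y$. Expanding the $\cC$ factor in Pauli matrices gives $\|\Phi^j\omega-\omega_W\otimes\Phi^j(I/2)\|_1\le3k^j$. As $y\to0$, the state $\omega$ thus approaches a product state, uniformly in $W$. Continuity of conditional entropy~\cite{Winter} is also uniform in $W$, so $I(W:BR)\to0$ uniformly. This quantity is bounded, and we take the least concave nondecreasing majorant of its modulus.
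\end{proof}

Let $b>r>0$. The lemma also applies to the dilation of the degrading map~\eqref{eq:degrade}, with a function $\Omega'$. Consider an instrument on $m$ copies with per-copy yield $E$ and cost $c$. Put $W_i=XPB_{<i}R_{>i}$. We have
\[
 m(J-E)=I(X:B^m)-I(X:R^m)+S(P|R^mX).
\]
Equation~\eqref{eq:id2}, degradability and independence of the copies give
\begin{align*}
 2m(J-E)&\ge I(XP:B^m)-I(XP:R^m)\\
 &=\textstyle\sum_i[I(W_i:B_i)-I(W_i:R_i)]\ge0,\\
 m(c_0-c)&=I(XP:R^m)\le\textstyle\sum_iI(W_i:B_i).
\end{align*}
By concavity, $c_0-c\le\Omega'(2J-2E)$. Similarly, with $W_i'=DX(BR)_{<i}B_{>i}$ and Eq.~\eqref{eq:id1},
\begin{align*}
 mc&=\textstyle\sum_i[I(W_i':B_iR_i)-I(W_i':B_i)],\\
 2mE&\le I(DX:B^m)\le\textstyle\sum_iI(W_i':B_iR_i),
\end{align*}
so $2E\le\Omega(c)$. Both bounds are independent of $m$ and survive closure. Keeping all of $A$ attains $(c,E)=(0,0)$, and transferring all of it attains $(c_0,J)$. This proves the endpoint claims.

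If $m=1$ and $E=J$, the same argument forces $I(XP:B)=0$. By fact~(i), $XP$ is then independent of $\cC$. Every branch has marginal $\tau$, and $0=J-E=S(P|X)$. Each branch is therefore $\psi\otimes\ket0$ up to local unitaries, as used in Theorem~\ref{thm:helper}.

\paragraph{Selecting a branch in Theorem~\ref{thm:main}.}
Let $\tau_*$ be the marginal of the fixed symmetric state.

\begin{lemma}[A regular branch]\label{lem:branch}
Let states with $\epsilon_n>0$ converge to a regular state with $b=r$. Let one-copy instruments attain $\Es(c_n)$ for $ac_0\le c_n\le(1-a)c_0$, and let $\mu_n\ge0$ be a supporting slope of $\Es$ at $c_n$. Along a subsequence, $\mu_n/\epsilon_n\to\hat\mu\in(0,\infty)$, and some branch with positive limiting probability converges to a regular state tensored with a pure memory.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the probabilities and branches converge.

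\emph{The first-order yield.} At the limiting value of $w$, set $b^2,r^2=(1-w^2\pm\epsilon)/2$. For any state $\tau$ on $\cC$ define
\[
 \iota(\tau)=\lim_{\epsilon\downarrow0}\frac{S(\tau_B)-S(\tau_R)}{\epsilon}
 =\det\tau\,\frac{2\operatorname{atanh}y}{y},
\]
where $y=\sqrt{1-4\det\tau_R}$ is evaluated at $\epsilon=0$, and $\iota=0$ on pure states. The formula follows from Eq.~\eqref{eq:dets}. That equation also shows that $\iota$ is continuous on the Bloch ball, and positive and analytic in its interior. It is concave as a limit of coherent informations of degradable channels. If it were affine on a segment, analyticity would make it affine on the whole chord, and hence zero there. So $\iota$ is strictly concave.

The quantity $I(D:B)$ is a $C^1$ function of $\epsilon$, $w$ and the coefficients of the branch in the basis~\eqref{eq:normal}. Reversing $\epsilon$ turns it into $I(D:R)$. Thus $[I(D:B)-I(D:R)]/2\epsilon_n$ is uniformly bounded and converges to $\partial_\epsilon I(D:B)$ at the limit branch. This derivative is zero if $D$ is pure in the limit, and equals $\iota(\tau_x)$ if $P$ is pure.

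\emph{Each limit branch is sent or kept.} The yield is nonnegative, so Eq.~\eqref{eq:id1} forces $I(D:P|R)=0$ in every limit branch of positive probability. Such a state decomposes as $\bigoplus_jq_j\,\sigma_{DR_j'}\otimes\sigma_{R_j''P}$ with $R=\bigoplus_jR_j'\otimes R_j''$~\cite{HJPW}. Here $R$ is a qubit, and $\sigma_{DPR}$ has rank at most two because $B$ is a qubit. There are three cases.

If $\sigma_{DPR}=\sigma_{DR}\otimes\sigma_P$ with $P$ mixed, then $B$ purifies $P$ and $\cC$ contains a subspace $B\otimes v$, contrary to~\eqref{eq:noproduct}. The case $\sigma_D\otimes\sigma_{PR}$ with $D$ mixed is excluded in the same way. Otherwise there are two one-dimensional blocks, and the branch is $\sum_j\sqrt{q_j}\ket{d_j,u_j,b_j,j}$ with orthonormal $b_j$. By~\eqref{eq:noproduct}, the two vectors $\ket{d_j,u_j}$ are parallel.

In all cases $D$ or $P$ is pure. We call the branch \emph{kept} if $D$ is pure. Otherwise we call it \emph{sent}, and it has pure $P$ and $\tau_x>0$. Equation~\eqref{eq:id1} now gives
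\begin{equation}
 \limsup_n\Es(c_n)/\epsilon_n\le\textstyle\sum_{\rm sent}p_x\iota(\tau_x).
 \label{eq:limit-yield}
\end{equation}
Time sharing gives $\Es(c_n)\ge aJ$, and $J/\epsilon_n\to\iota(\tau_*)>0$. A sent branch therefore exists.

\emph{The price.} We have $\mu_nc_n\le\Es(c_n)\le J$ and $c_0\to S(\tau_*)>0$. Hence we may assume $\mu_n/\epsilon_n\to\hat\mu<\infty$. Consider, over all finite ensembles with average $\tau_*$ and all labelings as sent or kept, the functional
\begin{equation}
 \sum_{\rm sent}p_x\big[\iota(\tau_x)-\hat\mu S(R)_x\big]+\hat\mu\sum_{\rm kept}p_xS(R|B)_x .
 \label{eq:limit-problem}
\end{equation}
Each such ensemble is steered by a measurement on $A$. Alice can apply that measurement to the $n$th state and send or keep her qubit as labeled. Her score divided by $\epsilon_n$ then converges to~\eqref{eq:limit-problem} minus the constant $\hat\mu S(R|B)_{\tau_*}$. Optimality and Eq.~\eqref{eq:limit-yield} show that our limit ensemble maximizes~\eqref{eq:limit-problem}.

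If $\hat\mu=0$, strict concavity and positivity of $\iota$ force every branch to be sent with $\tau_x=\tau_*$. The costs then converge to the limit of $c_0$, contradicting $c_n\le(1-a)c_0$. Thus $\hat\mu>0$.

\emph{Regularity.} If the limit has $w>0$, every sent branch is regular. Suppose instead that $w=0$ and that every sent branch has $\zeta_x=0$. Since $\zeta_*\ne0$, some kept branch $x'$ has $\zeta_{x'}\ne0$. Replace $\zeta_{x'}$ by $(1-\theta)\zeta_{x'}$, and restore the average by adding coherence to one sent branch. For small $\theta>0$ that branch remains positive. At $w=0$ its term in~\eqref{eq:limit-problem} depends smoothly on $|\zeta_x|^2$, so it changes by $O(\theta^2)$. By concavity of $S(R|B)$, the kept term rises by at least $\theta\hat\mu p_{x'}I(Z:R|B)$, where $Z$ is a fair random sign multiplying $\zeta_{x'}$. This is positive by Lemma~\ref{lem:rigid}, contradicting maximality. Some sent branch therefore has $\zeta_x\ne0$ and is regular.
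\end{proof}
\end{document}
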